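# Nonlinear filters of independent Brownian motions with local sensors can require nearly exponential tensor train ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor train (TT) methods for nonlinear filtering rely on the conditional density having low rank. In this paper, we show that this can fail on a chain whose signal has no interaction at all. The signal consists of $d$ independent stationary Brownian motions on the circle. For every $\gamma<1$ and all large $d$, we construct time-independent trigonometric sensors, observed in unit white noise. Each sensor reads one coordinate, or two coordinates at distance at most two. The layout depends on $d$ and is not translation invariant, but the gains are bounded in terms of $\gamma$ alone. At each time $t\ge d^2$, with probability tending to one, every function of TT-rank at most $\exp(d^\gamma)$ has $L^1$ distance at least $1-o(1)$ from the conditional density. This holds for any ordering of the variables fixed before the data arrive, and likewise for quantized TT and binary tree formats.

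## 1. Introduction

The nonlinear filtering (NLF) problem asks for the conditional law of a hidden diffusion given noisy observations. We consider the model
$$
d\mathbf x_t=\mathbf f(\mathbf x_t)\,dt+d\mathbf v_t,\qquad d\mathbf y_t=\mathbf h(\mathbf x_t)\,dt+d\mathbf w_t, \tag{1.1}
$$
where $\mathbf x_t$ has $d$ coordinates and $\mathbf v,\mathbf w$ are independent standard Brownian motions. Up to normalization, the conditional density $\pi_t$ of $\mathbf x_t$ given $\mathbf y_{[0,t]}$ solves the Duncan–Mortensen–Zakai (DMZ) equation. Solving this equation on a full grid has a cost exponential in $d$.

Li, Wang, Yau and Zhang [1] combined the offline–online scheme of Yau and Yau [2] with the tensor train (TT) format [3] and its quantized version (QTT). Their complexity estimate assumes that the ranks of the density stay bounded, and they supported this assumption by experiments with $d=3$. The method was developed further in [4, 5], and a discrete-time TT filter was analyzed in [6]. Whether these methods escape the curse of dimensionality depends on how the ranks grow with $d$ and $t$.

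There are good reasons for optimism when the coordinates form a chain. Rank bounds are known for Gaussian densities with suitably structured precision matrices [7]. Under spectral assumptions, dimension-independent bounds hold for linear equations and dissipative linear ODEs with nearest-neighbour operators [8]. Local particle filters have dimension-free errors under strong mixing assumptions [9]. One may therefore expect polynomial ranks whenever the signal mixes at a dimension-free rate and the sensors are local, bounded and time-independent.

In this paper, we show that this expectation is false. We take $\mathbf f=0$ on the torus, with the uniform initial law. For every $\gamma<1$ and all large $d$, we construct local time-independent sensors, with gains bounded in terms of $\gamma$, such that
$$
\mathbb E\,\inf\big\{\|\pi_t-u\|_{L^1}:\ \text{TT-rank}(u)\le \exp(d^{\gamma})\big\}\ \ge\ 1-d^{-c}\qquad\text{for all }t\ge d^2 . \tag{1.2}
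$$
Here $c=c(\gamma)>0$, and the ordering of the variables is arbitrary but independent of the data. The zero function has error $1$, so these tensors do essentially no better than zero. The range of $\gamma$ cannot be extended beyond $1$ for grid functions, since every tensor with polynomially many points per axis has rank $\exp(O(d\log d))$.

The closest earlier result is due to Rebeschini and van Handel [10]. They showed that conditioning an independent signal on local observations can create long-range order, in the form of one undetermined global sign. One sign does not force a large rank, since a mixture of two product laws has rank two. We use their mechanism to store many signs, and then make the filter correlate all of them. Large correlations across a cut have also been observed numerically in monitored cellular automata [11], and proved for ground states of certain quantum chains [12]. Both involve interacting systems. We know of no earlier superpolynomial rank lower bound for filters of the type considered here.

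The paper has the following structure. Section 2 collects basic facts, and Section 3 describes the sensors. Sections 4 and 5 analyze the two components of the construction. Section 6 proves (1.2), and Section 7 contains concluding remarks.

## 2. Some basic facts on the NLF problem and tensor formats

### 2.1. Phase sensors

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(x)=\exp(2\pi \mathrm i x)$. For $x\in\mathbb T$, $|x|$ is the distance to $0$. Throughout, $\mathbf f=0$ and $\mathbf x_0$ is uniform on $\mathbb T^d$.

A *phase sensor of gain $g$* is a complex observation
$$
dy=g\,\chi(\psi(\mathbf x_t))\,dt+dw ,
$$
where $\psi(\mathbf x)$ is one of $2x_i$, $x_j-x_i$, $x_j+x_i$, with $0<j-i\le2$. The real and imaginary parts form two components of (1.1), and different sensors have independent noises.

For such sensors $\mathbf h^T\mathbf h$ is constant. Hence the forward Kolmogorov propagator $\exp\big(\tfrac t2(\Delta-\mathbf h^T\mathbf h)\big)$, which is approximated offline in [1], is a Kronecker product. The online factor $\exp(\mathbf h^T(\mathbf y_{t_j}-\mathbf y_{t_{j-1}}))$ is a product of functions of at most two nearby variables. Thus each individual step of the scheme is well suited to the TT format.

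### 2.2. Tensor formats

The rank of $u\in L^1(\mathbb T^d)$ across a partition of the variables into two groups is the least $r$ such that $u$ is a sum of $r$ products, with one factor for each group. We consider three formats.

- The TT-rank for a given ordering is the largest rank across the partitions into an initial and a final segment.
- The QTT-rank is defined in the same way for step functions on a dyadic grid, with the binary digits as variables.
- The rank for a binary dimension tree is the largest rank across the partitions defined by its nodes.

**Lemma 2.1.** *Let $u(\zeta,\zeta')$ be a finite real matrix of rank at most $r$. There is a probability vector $\mu$ such that*
$$
|u(\zeta,\zeta')|\le r\,\mu(\zeta)\,\|u(\cdot,\zeta')\|_1\qquad\text{for all }\zeta,\zeta' .
$$

*Proof.* We may assume $u\ne0$. By Auerbach's lemma, the column space with the $\ell^1$ norm has a basis $b_1,\dots,b_k$, $k\le r$, of unit vectors whose coordinate functionals have norm one. Take $\mu=k^{-1}\sum_i|b_i|$. ∎

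### 2.3. Changes of measure

We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information. Suppose two systems with unit noise have the same initial law, and the time integral of the squared difference of their drifts is surely at most $\mathcal E$. By Girsanov's theorem, their laws satisfy
$$
\mathrm{KL}(P'\|P)\le \mathcal E/2,\qquad \int (dP'/dP)^2\,dP\le \exp(\mathcal E). \tag{2.1}
$$
Let $|P\wedge P'|$ be the total mass of the minimum of two laws. We use the following standard inequalities, where $\mathrm{KL}=\mathrm{KL}(P'\|P)$ and $E$ is any event; see [13, Chapter 2]:
$$
|P\wedge P'|\ge 1-\sqrt{\mathrm{KL}/2},\qquad |P\wedge P'|\ge\tfrac12\exp(-\mathrm{KL}),\qquad P'(E)\le\frac{\mathrm{KL}+\log2}{\log(1/P(E))}. \tag{2.2}
$$

## 3. The construction of the sensors

### 3.1. The layout

Fix $0<\gamma<1$ and put $\eta=(1-\gamma)/16$. We choose a constant $a$ large in terms of $\eta$, and then take $d$ large. In Sections 3–5, $C$ and $c$ are positive absolute constants. In Section 6 they may depend on $\gamma$. Set
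$$
L=\lfloor d/14\rfloor,\quad K=L^{\eta},\quad \ell=\Big\lfloor\frac{\log L}{3a}\Big\rfloor,\quad M=\lfloor L/\ell\rfloor,\quad T_0=7LM,\quad \lambda^2=\frac1{168KLM}. \tag{3.1}
$$
For each *site* $i=1,\dots,7L$, write $\phi_i=x_{2i-1}$ and $\theta_i=x_{2i}$. There are three kinds of sensors.

1. **The bus.** The coordinates $\phi_1,\dots,\phi_{7L}$ carry the sensors $a\chi(\phi_{i+1}-\phi_i)$.
2. **The memory blocks.** Choose $M$ disjoint intervals of $\ell$ sites in $(3L,4L]$. The coordinates $\theta_i$ of one interval form a block. It carries the sensors $g\chi(2\theta_i)$, and the sensors $g\chi(\theta_{i+1}-\theta_i)$ for neighbours within the block. The gain $g\in[a,Ca]$ is chosen in Lemma 5.3.
3. **The weak sensors.** The first site $i_b$ of block $b$ is its *port*. It carries the sensor $\lambda\chi(\theta_{i_b}+\phi_{i_b})$, with output $y_b$ and noise $w_b$.

There are at most $d$ sensors in total. Those of the first two kinds are called *strong*. The bus and the blocks are called *modules*. To *flip* a module is to add $\frac12$ to all its coordinates, which does not change its strong sensors.

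Let $\operatorname{dig}(x)=1$ on $[0,\frac12)$ and $\operatorname{dig}(x)=-1$ on $[\frac12,1)$. The obstruction to low rank will be found in the joint conditional law of the leading digits
$$
z_b=\operatorname{dig}(\theta_{i_b}(t)),\qquad b=1,\dots,M .
$$

The idea is as follows. The observer can follow each block for a time $T_0$, up to one unknown sign. The bus carries one unknown common phase, which is renewed after a time of order $L$. The weak sensors see each sign only multiplied by this common phase. They therefore give a little information about every product $z_bz_{b'}$, regardless of the distance between the blocks. We shall prove that a small group of digits is nearly uniform given the data, but is far from uniform once many other digits are also given.

### 3.2. Readings

Consider a strong sensor of gain $g$, and divide time into *steps* of length $\delta=1/g$. Its *reading* on the step $[s,s+\delta]$ is $\arg(y_{s+\delta}-y_s)/2\pi\in\mathbb T$. Writing $\psi_s=\psi(\mathbf x_s)$, we have
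$$
y_{s+\delta}-y_s=\chi(\psi_s)\Big\{\frac1\delta\int_s^{s+\delta}\chi(\psi_{s'}-\psi_s)\,ds'+\chi(-\psi_s)(w_{s+\delta}-w_s)\Big\}. \tag{3.2}
$$
By rotation invariance, the rotated noise increments in (3.2) are independent Gaussian variables, independent of the signal.

Within a module, we attach a *seed* to each site $i$ and step $n$. It consists of the increment path of that coordinate during the step, and the rotated noise increments of the strong sensors whose first site is $i$. The seeds are independent. The error of a reading, as an estimate of $\psi_s$, is a function of the seeds of the sites involved. Gaussian tail bounds give
$$
\mathbb P(|\text{error}|>\alpha)\le C\exp(-c\alpha^2g),\qquad \alpha>0 . \tag{3.3}
$$
The same bound holds for the oscillation of a coordinate during one step.

## 4. Estimating phase differences along the bus

We need an estimate of the phase difference between distant points whose correlation with the truth decays only as a small power of the distance. This is a planar synchronization problem; see [14, 15] for such problems on grids. The power law is of Kosterlitz–Thouless type. Our noise is dependent and non-Gaussian, so we give a direct proof. It uses the grouping of vortices into neutral clusters, an idea of Fröhlich and Spencer [16], in the manner of a renormalization decoder [17].

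### 4.1. Some assumptions

We use the maximum norm on $\mathbb Z^2$ and identify edges and plaquettes (*cells*) with their midpoints. Edges are oriented in the positive directions. For an edge field $\xi$, $\operatorname{curl}\xi(p)$ is its oriented sum around the plaquette $p$. The adjoint operator is $\operatorname{curl}^*$. For a finitely supported field $J$, $|J|$ is its Euclidean norm. The norm of $L^2(\mathbb P)$ is $\|\cdot\|_2$.

Let $\xi$ be a real random edge field with the following properties.

- **[A1]** There are independent seeds at the vertices, and $\xi_e$ is a function of the seeds at the two ends of $e$.
- **[A2]** The fields $\xi$ and $-\xi$ have the same law. Almost surely, $|\xi_e|\le\frac12$ and $\operatorname{curl}\xi(p)\notin\frac12+\mathbb Z$.
- **[A3]** $\|\xi_e\|_2\le\sigma$ for every edge.

We say that a field has *range* $\rho\ge2$ if its value at each cell is an odd function of the restriction of $\xi$ to distance $\rho$ from that cell. Families of such values at mutual distance at least $3\rho$ are independent. A bounded edge field $k$ of range $\rho$ is centered, and hence
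$$
\|\langle k,J\rangle\|_2\le C\rho\,\sup_e\|k_e\|_2\,|J| . \tag{4.1}
$$

### 4.2. Removal of vortices

**Lemma 4.1.** *Let $\varepsilon>0$ be smaller than an absolute constant. Let $\rho_0$ be large in terms of $\varepsilon$, let $\sigma$ be small in terms of $\rho_0$, and put $\rho_{j+1}=\rho_j^{3/2}$. Under [A1]–[A3], there are a real plaquette field $\kappa_j$, an integer edge field $k_j$ and an integer plaquette field $V_j$, all of range $\rho_j$, such that*
$$
\kappa_j=\operatorname{curl}(\xi+k_j)+V_j ,
$$
*and for all $p,e,J$,*
$$
\mathbb P(V_j(p)\ne0)\le\rho_j^{-40},\quad \mathbb P(k_{j+1}(e)\ne k_j(e))\le\rho_j^{-37},\quad \|\langle\xi+k_j,J\rangle\|_2\le\varepsilon|J| . \tag{4.2}
$$
*Moreover, $\kappa_j(p)$ is computed from $\operatorname{curl}\xi \bmod 1$ within distance $\rho_j$ of $p$, by a rule that does not depend on the law of $\xi$.*

*Proof.* We argue by induction, and prove in addition that $|\kappa_j(p)|,|V_j(p)|\le\rho_j^9$. We prove the last bound in (4.2) with the constant $\varepsilon(1-2^{-j-1})$.

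Let $k_0=0$, and let $\kappa_0$ be the representative of $\operatorname{curl}\xi\bmod 1$ in $(-\frac12,\frac12)$. The assertions at level $0$ hold for small $\sigma$. Assume them at level $j$, and write $\rho=\rho_j$ and $R=\rho^{4/3}$.

*Step 1: voting.* Let $s_i=10\cdot4^i\rho$ for $1\le i\le n$, where $n$ is maximal with $2s_n\le R$. Then $n\ge\frac15\log\rho$. Let $w_{i,p}$ equal $1$ within distance $s_i$ of $p$, equal $0$ beyond distance $2s_i$, and be linear in the distance in between. We have $|\operatorname{curl}^*w_{i,p}|\le C$ and
$$
\langle\kappa_j,w_{i,p}\rangle=\langle\xi+k_j,\operatorname{curl}^*w_{i,p}\rangle+\langle V_j,w_{i,p}\rangle . \tag{4.3}
$$
For fixed $p$, the first terms on the right are independent, because they involve well separated annuli. Each has modulus at least $\frac12$ with probability at most $C\varepsilon^2$. Call $p$ *reliable* if this happens for fewer than $n/4$ indices. For small $\varepsilon$,
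$$
\mathbb P(p\text{ is not reliable})\le2^n(C\varepsilon^2)^{n/4}\le\rho^{-80}. \tag{4.4}
$$
Let $Q(p)$ be the integer at distance less than $\frac12$ from more than half of the numbers (4.3). If there is no such integer, put $Q(p)=0$.

*Step 2: correction.* Put $Q^\circ(p)=Q(p)$ if $Q$ vanishes at all lexicographically earlier plaquettes within distance $3R$ of $p$. Otherwise put $Q^\circ(p)=0$. Define
$$
\kappa_{j+1}=\kappa_j-Q^\circ,\qquad \widetilde V=V_j-Q^\circ .
$$
Call a nonempty set $\Gamma\subset\operatorname{supp}\widetilde V$ *removable* if it has diameter at most $3R$, lies at distance greater than $3R$ from the rest of the support, and satisfies $\sum_\Gamma\widetilde V=0$. Distinct removable sets are disjoint.

For each removable $\Gamma$, transport the charges $\widetilde V(p)$ to the first point of $\Gamma$ along L-shaped dual paths. This gives an integer edge field with curl $\widetilde V\mathbf 1_\Gamma$. Add all these fields to $k_j$ to obtain $k_{j+1}$. Then $V_{j+1}$ vanishes on the removable sets and equals $\widetilde V$ elsewhere. All these operations are odd, and the new fields have range at most $13R\le\rho_{j+1}$.

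*Step 3: isolated clusters disappear.* Let $\Gamma_0$ be the part of $\operatorname{supp}V_j$ within distance $20R$ of $p$. Suppose that $\Gamma_0$ has diameter at most $3\rho$, and that all plaquettes within distance $20R$ of $p$ are reliable. We claim that $V_{j+1}(p)=0$.

Put $Q_0=\sum_{\Gamma_0}V_j$, and let $p'$ be within distance $19R$ of $p$. For all but at most one index $i$, the function $w_{i,p'}$ is identically $0$ or identically $1$ on $\Gamma_0$. Reliability therefore gives $Q(p')\in\{0,Q_0\}$. It also gives $Q(p')=Q_0$ on $\Gamma_0$, and $Q(p')=0$ outside the $R$-neighbourhood of $\Gamma_0$.

If $\widetilde V(p)=0$, there is nothing to prove. Otherwise $p$ lies in this neighbourhood, which has diameter at most $3R$. Within distance $16R$ of $p$, the field $Q^\circ$ is then $Q_0$ times a point mass in the neighbourhood. So the support of $\widetilde V$ in this region is a removable set containing $p$. The claim follows.

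*Step 4: the bounds.* By Step 3, independence and (4.4),
$$
\mathbb P(V_{j+1}(p)\ne0)\le CR^4\rho^{-80}\le\rho_{j+1}^{-40}.
$$
The field $k_{j+1}-k_j$ vanishes at $e$ unless there is an unreliable plaquette or a point of $\operatorname{supp}V_j$ within distance $5R$. This has probability at most $CR^2\rho^{-40}\le\rho^{-37}$.

Next, $|\kappa_{j+1}(p)|$ and $|\widetilde V(p)|$ are at most $CR^2\rho^9\le\rho_{j+1}^9$. Hence $|k_{j+1}(e)-k_j(e)|\le CR^4\rho^9\le\rho^{15}$. By (4.1),
$$
\|\langle k_{j+1}-k_j,J\rangle\|_2\le C\rho^{3/2}\rho^{15}\rho^{-37/2}|J|=C\rho^{-2}|J|\le\varepsilon2^{-j-2}|J| .
$$
This completes the induction. ∎

### 4.3. A power-law lower bound

**Proposition 4.2.** *For every $\eta>0$ there are $\sigma>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $v\neq v'$ be vertices at distance at most $N$. There is a function $\widehat\Delta$ of $\mathbb T$-valued edge data within distance $2N$ of $v$ such that, for every $\Phi:\mathbb Z^2\to\mathbb T$ and every $\xi$ satisfying [A1]–[A3], the error*
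$$
\mathrm{err}=\widehat\Delta(\nabla\Phi+\xi)-\big(\Phi(v')-\Phi(v)\big)
$$
*depends only on $\xi$ within distance $2N$ of $v$. Moreover, $\mathbb E\chi(\mathrm{err})$ is real and at least $N^{-\eta}$.*

*Proof.* Choose a uniform random point in the square of radius $N$ around $v$. Follow lattice approximations of the segments from $v$ to this point and from this point to $v'$. The average of these paths is a unit flow $J$ from $v$ to $v'$, and
$$
|J(e)|\le \frac{C}{1+\operatorname{dist}(e,\{v,v'\})}. \tag{4.5}
$$
Let $\Pi$ be one fixed such path. Since $\Pi-J$ is divergence free, it equals $\operatorname{curl}^*W$ for a field $W$ supported within distance $N+2$ of $v$.

Put $D_i=20\rho_04^i$ for $i\ge0$, and $D_{-1}=0$. *Shell* $i$ consists of the cells whose distance to $\{v,v'\}$ lies in $[D_{i-1},D_i)$. Let $j(i)$ be the largest $j$ with $20\rho_j\le D_i$. Then $j(i+1)\le j(i)+1$. On shell $i$, set $\kappa=\kappa_{j(i)}$ and $k=k_{j(i)}$. The field $V=\kappa-\operatorname{curl}(\xi+k)$ is integer valued.

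The data determine $\operatorname{curl}\xi\bmod1$, so we may define
$$
\widehat\Delta=\langle\nabla\Phi+\xi,\Pi\rangle-\langle\kappa,W\rangle \pmod 1 .
$$
Since $\langle k,\Pi\rangle$ is an integer,
$$
\mathrm{err}=\langle\xi+k,J\rangle-\langle V,W\rangle=\sum_iX_i \pmod 1,
$$
where $X_i$ is the contribution of shell $i$. For large $N$ there are at most $\log N$ terms, and they involve only cells within distance $2N$ of $v$.

Each $X_i$ is odd in $\xi$. For $i\ge1$ it depends only on seeds whose distance to $\{v,v'\}$ lies in $[D_i/5-2,\ 6D_i/5+2]$, and for $i=0$ the upper bound still holds. Hence families of the $X_i$ whose indices differ by at least two are independent.

We next show that the $X_i$ are small. By (4.2) and (4.5), the part of $\langle\xi+k,J\rangle$ in a shell $i\ge1$ has $L^2$ norm at most $C\varepsilon$. The same holds in shell $0$ for small $\sigma$, since $k=0$ there.

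Let $j'=\max(j(i)-1,0)$. Shell $i$ has at most $C\rho_{j'}^{9/2}$ plaquettes. At each of them, $V=V_{j(i)}$ unless two consecutive fields $k_j$, $k_{j+1}$ with $j\ge j'$ differ on an adjacent edge. So $V$ vanishes on the whole shell except with probability $C\rho_{j'}^{9/2-37}\le\varepsilon^2$. Thus the variables $g_i=\chi(X_i)-1$ satisfy
$$
\|g_i\|_2\le\beta:=C\varepsilon .
$$

We finish with a standard recursion for one-dependent variables; compare [18]. Let $F_i=\mathbb E\prod_{l\le i}(1+g_l)$, with $F_{-1}=F_{-2}=1$. These numbers are real by [A2]. Expanding the product from its last factor and using independence gives
$$
F_i-F_{i-1}=\sum_{l=0}^{i}F_{l-2}\,\mathbb E[g_l\cdots g_i].
$$
Separating the even and odd indices by the Cauchy–Schwarz inequality, we get $|\mathbb E[g_l\cdots g_i]|\le\beta^{i-l+1}$.

Take $\beta\le\frac18$, and suppose that $F_l\ge F_{l-1}/2>0$ for all $l<i$. Then
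$$
|F_i-F_{i-1}|\le F_{i-1}\sum_{n\ge1}(2\beta)^n\le4\beta F_{i-1}.
$$
By induction, $\mathbb E\chi(\mathrm{err})\ge(1-4\beta)^{\log N}$. This is at least $N^{-\eta}$ when $\varepsilon$ is small. ∎

**Corollary 4.3.** *Consider a window of $7L$ consecutive steps of length $1/a$. Let $i\ne i'$ be ports, and let $s,s'$ lie in the middle $L$ steps. There is an estimate of $\phi_i(s)-\phi_{i'}(s')$, computed from the bus observations in the window, which depends on $s,s'$ only through their steps. Its error is a function of the seeds of the window, and $\mathbb E\chi(\mathrm{err})$ is real and at least $1/K$.*

*Proof.* At each pair (site, step), let $\Phi$ be the bus coordinate at the start of the step. At the two pairs under consideration, use $\phi_i(s)$ and $\phi_{i'}(s')$ instead. The datum on a spatial edge is the reading, and the datum on a temporal edge is $0$. Let $\xi_e\in[-\frac12,\frac12]$ represent the datum minus $\nabla\Phi(e)$. Extend $\xi$ to $\mathbb Z^2$ using further independent seeds.

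Assumption [A1] follows from Section 3.2. Negating the increments and conjugating the rotated noises negates $\xi$, and the plaquette sums have continuous laws. This gives [A2]. Assumption [A3] follows from (3.3) for large $a$. Now apply Proposition 4.2 with $N=L$. ∎

## 5. Analysis of the memory blocks

### 5.1. Tracking a block

The first lemma is a Peierls argument of the kind used in [10, 14]. We number the sites of a block $1,\dots,\ell$.

**Lemma 5.1.** *Consider a block of gain $g\ge a$ during $N\ge\ell$ consecutive steps. Its strong observations determine estimates $\widehat\theta(i,n)$ such that, for one random $\iota\in\{0,\frac12\}$,*
$$
\mathbb E\,|\widehat\theta(i,n)+\iota-\theta_i(s)|^2\le C/g+C\ell N\exp(-cg\ell)
$$
*for every site $i$, every step $n$ and every time $s$ in that step.*

*Proof.* For $v=(i,n)$, let $\theta(v)$ be the coordinate at the start of the step. Choose $\vartheta(v)$ so that $2\vartheta(v)$ is the reading of $2\theta(v)$. Then
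$$
\theta(v)=\vartheta(v)+S(v)-\epsilon_v/2 ,
$$
where $S(v)\in\{0,\frac12\}$ and $\epsilon_v\in[-\frac12,\frac12]$ is the reading error.

On an edge $vv'$ of the $\ell\times N$ rectangle, let $D$ be the reading of the difference if the edge is spatial, and let $D=0$ if it is temporal. Guess $S(v')-S(v)$ by rounding $D-\vartheta(v')+\vartheta(v)$ to $\{0,\frac12\}$. Call the edge *bad* if one of $|\epsilon_v|$, $|\epsilon_{v'}|$, $|D-\theta(v')+\theta(v)|$ exceeds $\frac1{10}$. The guess is right on every other edge. Badness depends only on the seeds at $v,v'$, and has probability at most $p_0=C\exp(-cg)$.

Let $\widehat S$ violate as few guesses as possible. Put $\widehat\theta=\vartheta+\widehat S$, and let $\iota$ be the value of $\widehat S-S$ at a fixed corner $v_0$.

Suppose that $\widehat S-S$ differs at $v$ and $v_0$. Then it changes across every edge of some minimal edge set $\Gamma$ separating these vertices. On each edge of $\Gamma$, exactly one of $S,\widehat S$ violates the guess. Flipping $\widehat S$ on one side of $\Gamma$ cannot improve it, so at least half the edges of $\Gamma$ are bad. Any $k/2$ edges include $k/8$ with disjoint ends. For a given $\Gamma$ of size $k$, this event therefore has probability at most $2^kp_0^{k/8}$.

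The set $\Gamma$ is a dual cycle or a dual path between boundary points. There are at most $C\ell N3^k$ such sets of size $k$. If $k<\ell$, then $\Gamma$ cannot join opposite sides of the rectangle. It then passes within distance $k$ of $v$ or $v_0$, which leaves at most $Ck^23^k$ choices. Summing over $k$, we find that $\widehat S(v)-S(v)\ne\iota$ has probability at most $C\exp(-cg)+C\ell N\exp(-cg\ell)$. Together with (3.3), this proves the lemma. ∎

### 5.2. Forgetting the sign

Fix a module and a time $T$. Let $X_0,X_T$ be its states at the two ends of $[0,T]$, and let $Y$ be its strong observations in between. Let $P_T$ be the law of $(Y,X_0,X_T)$, and let $P_T'$ be the law of $(Y,X_0,X_T+\frac12)$. Define
$$
q(T)=|P_T\wedge P_T'| .
$$
Both laws are invariant under flipping both ends. Hence $P_T\wedge P_T'$ is invariant under flipping either end alone.

Using an independent coin, we mark the interval as *cut* with conditional probability $d(P_T\wedge P_T')/dP_T$. These marks play the role of closed bonds in the Edwards–Sokal coupling [19].

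**Lemma 5.2.** *The marks of consecutive intervals are independent, and an interval of length $T$ is cut with probability $q(T)$. For $T'\le T$,*
$$
1-q(T)\le(1-q(T'))^{\lfloor T/T'\rfloor}. \tag{5.1}
$$
*In particular, $q$ is nondecreasing. For the bus, $q(7L)\ge\frac34$.*

*Proof.* Translating the state by a fixed vector, and rotating each observation by the corresponding phase, preserves both $P_T$ and $P_T'$. So the probability of a cut given $X_0$ is almost surely constant. The first assertion follows from the Markov property.

Divide $[0,T]$ into $\lfloor T/T'\rfloor$ intervals of length $T'$ and a remainder. The joint density of the observations, marks and states at the division points is a product over the intervals. On the event that some interval is cut, this density is unchanged by flipping all states after the first cut. This event thus gives a measure dominated by both $P_T$ and $P_T'$, which proves (5.1).

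For the bus, add the drift $1/(14L)$ to all $7L$ coordinates during a time $7L$. This flips the final state and does not change the strong sensors. The energy in (2.1) is $\frac14$, so (2.2) gives $q(7L)\ge\frac34$. ∎

**Lemma 5.3.** *There is a gain $g\in[a,Ca]$ for which a block satisfies $q(T_0)=1/K$.*

*Proof.* By (2.1) and (2.2), $q(T_0)$ is continuous in $g$. We examine two values of $g$.

First let $g=a$. Add the drift $g/2$ to all coordinates of the block during one step. The energy is at most $g\ell/4$ for the signal and $4g\ell$ for the sensors. Thus $\mathrm{KL}\le3a\ell\le\log L$, and (2.2) gives $q(1/a)\ge1/(2L)$. By (5.1),
$$
q(T_0)\ge1-\exp(-7M/2)>1/K .
$$

Now let $g=C_1a$, so that $g\ell\ge\frac14C_1\log L$. Take $N=\lceil g\lceil K\rceil T_0\rceil\le L^3$ and $T=N/g$. For a large absolute constant $C_1$, the bound in Lemma 5.1 is at most $C/a+C/L$. Hence $Y$ determines $\theta_1(T)-\theta_1(0)$ to within $\frac1{10}$ with probability at least $\frac34$. The same event has $P_T'$-probability at most $\frac14$, so $q(T)\le\frac12$. By (5.1), $(1-q(T_0))^K\ge\frac12$, and therefore $q(T_0)<1/K$. The intermediate value theorem completes the proof. ∎

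From now on, the blocks have this gain.

### 5.3. Remembering the sign

The bound $q(T_0)\le1/K$ says that the relative sign can be recovered by someone who knows both end states exactly, up to flips. The observer knows them only approximately. The next lemma shows that this is enough.

**Lemma 5.4.** *Let $t\ge T_0$ and $s\in[t-T_0,\,t-T_0/2]$. There is a complex number $U_b(s)$ of modulus one, computed from the strong observations of block $b$ up to time $t$ and independent auxiliary randomness, such that*
$$
\mathbb E\,\big|z_b\,\chi(\theta_{i_b}(s))-U_b(s)\big|\le\tfrac18 .
$$

*Proof.* Write $P,P'$ for the laws $P_{t-s},P'_{t-s}$ on the interval $[s,t]$. Let $\mathcal D$ be the set where the density of $P$ exceeds that of $P'$. Then
$$
P(\mathcal D^c)\le q(t-s)\le1/K .
$$
We choose the densities to respect the flips. Thus $\mathcal D$ is invariant under flipping both ends, and contains at most one of $(Y,x,x')$ and $(Y,x,x'+\frac12)$.

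Fix $\zeta,\zeta'\in\mathbb R^\ell$. Shift the path by a function that decreases linearly from $\zeta$ to $0$ in the first step, increases linearly from $0$ to $\zeta'$ in the last step, and vanishes in between. The uniform initial law is preserved. The energy in (2.1), including the sensors, is at most $C_2g(|\zeta|^2+|\zeta'|^2)$ for an absolute constant $C_2$.

Now let $\zeta,\zeta'$ have independent centered Gaussian coordinates of variance $1/(4C_2g)$. The exponential of this energy bound has mean $2^\ell$. By (2.1) and the Cauchy–Schwarz inequality,
$$
\mathbb P\big((Y,X_s+\zeta,X_t+\zeta')\notin\mathcal D\big)\le(2^\ell/K)^{1/2}\le L^{-\eta/4}, \tag{5.2}
$$
provided that $a\ge1/\eta$.

Apply Lemma 5.1 to the first $\ell$ steps and to the last $\ell$ steps of $[s,t]$. We obtain estimates $\widehat X,\widehat X'$ and unknown flips $\iota,\iota'$. Each coordinate of $\widehat X+\iota-X_s$ and of $\widehat X'+\iota'-X_t$ has mean square at most $C/g$. Compare the law of
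$$
(Y,\ \widehat X+\iota+\zeta,\ \widehat X'+\iota'+\zeta') \tag{5.3}
$$
with the law of the triple in (5.2). Given the signal and the observations, they differ by a translation of Gaussian variables of variance $1/(4C_2g)$. By convexity, their relative entropy is at most $C\ell$. The last inequality in (2.2) shows that (5.3) lies outside $\mathcal D$ with probability at most
$$
\frac{C\ell}{\eta\log L}\le\frac{C}{\eta a}.
$$

The observer chooses $\iota''\in\{0,\frac12\}$ such that $(Y,\widehat X+\zeta,\widehat X'+\iota''+\zeta')\in\mathcal D$, taking $\iota''=0$ if this is impossible. Whenever (5.3) lies in $\mathcal D$, we have $\iota''=\iota+\iota'$. Put
$$
U_b(s)=\operatorname{dig}(\widehat X'_1+\iota'')\,\chi(\widehat X_1).
$$
Both factors change sign under a flip. So on the same event, $U_b(s)=\operatorname{dig}(\widehat X_1'+\iota')\chi(\widehat X_1+\iota)$. Since $\theta_{i_b}(t)$ is uniform, Chebyshev's inequality shows that the first factor equals $z_b$ except with probability $Cg^{-1/3}$. The second factor is within $Cg^{-1/2}$ of $\chi(\theta_{i_b}(s))$ in mean. The lemma follows for large $a$. ∎

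## 6. Rank analysis

Fix $t\ge T_0$. For a set $A$ of blocks, write $z_A=(z_b)_{b\in A}$.

### 6.1. A small group of digits is nearly uniform

The next proof follows the information-percolation method of Polyanskiy and Wu [20]. Its bound does not depend on $t$.

**Lemma 6.1.** *If $|A|=m$, then $I(z_A;\mathbf y_{[0,t]})\le4Km^2/M$.*

*Proof.* Starting the stationary system earlier only increases the information. We may thus assume that $t$ is a multiple of $T_0$. Divide $[0,t]$ into *epochs*, of length $T_0$ for each block and of length $7L$ for the bus. Each block epoch contains $M$ bus epochs.

*Step 1: comparison with erasures.* Let $Y_{bj}$ be the increments of $y_b$ during bus epoch $j$. Let $Z=Z_{bj}$ be the path of $\chi(\theta_{i_b}+\phi_{i_b})$ during that epoch. Let $\mathcal R$ be any side information such that the noise of $Y_{bj}$ is independent of the pair (signal, $\mathcal R$). Write $\mathcal F_s$ for $\mathcal R$ together with $Y_{bj}$ up to time $s$. Girsanov's formula for mutual information, as in [21], gives
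$$
I(z_A;Y_{bj}\mid\mathcal R)=\frac{\lambda^2}2\int\mathbb E\big|\mathbb E[Z_s\mid z_A,\mathcal F_s]-\mathbb E[Z_s\mid\mathcal F_s]\big|^2ds .
$$
By Pinsker's inequality, the integrand is at most $2I(z_A;Z\mid\mathcal F_s)$. This is at most $2I(z_A;Z\mid\mathcal R)$, because $Y_{bj}$ and $z_A$ are independent given $(Z,\mathcal R)$. Therefore
$$
I(z_A;Y_{bj}\mid\mathcal R)\le p\,I(z_A;Z_{bj}\mid\mathcal R),\qquad p=7L\lambda^2=\frac1{24KM}.
$$
Declare each pair $(b,j)$ *open* with probability $p$, independently of everything else. Replace $Y_{bj}$ by the exact path $Z_{bj}$ if the pair is open, and by nothing otherwise. Making these replacements one at a time, the chain rule shows that the information about $z_A$ does not decrease. We also reveal which pairs are open and which epochs are cut.

*Step 2: a symmetry.* Form a graph whose nodes are the epoch endpoints of all modules. An epoch that is not cut joins its two endpoints. An open pair $(b,j)$ *touches* bus epoch $j$ and the epoch of block $b$ containing it. It joins all four of their endpoints.

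Fix the marks and the open pairs. The joint law of the node states, the strong observations and the paths in the touched epochs factorizes over the epochs. Take a connected component, and flip its node states and the paths in its touched epochs.

Every factor is unchanged. Indeed, an epoch with exactly one endpoint in the component is cut and untouched, so its factor is invariant under flipping that endpoint. The strong observations are unchanged. So are the revealed paths $Z_{bj}$, since the two shifts by $\frac12$ cancel.

Call $b\in A$ *isolated* if the node $(b,t)$ is not connected to $(b',t)$ for any other $b'\in A$. We have shown that the conditional law of $z_A$ is invariant under changing the sign of any isolated $z_b$. Its entropy is therefore at least $\log 2$ times the number of isolated blocks. Hence
$$
I(z_A;\mathbf y_{[0,t]})\le\mathbb E\,\#\{b\in A:\ b\text{ is not isolated}\}. \tag{6.1}
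$$

*Step 3: counting paths.* By Lemmas 5.2 and 5.3, the epochs are cut independently, each with probability at least $1/K$. So the probabilities of the straight runs from a given node within its module sum to at most $2K$. Each node belongs to at most $2M$ potential open pairs, and each of these leads to three other nodes. Summing over shortest paths, we bound the expected size of the component of a given node by
$$
\sum_{k\ge0}(2K)^{k+1}(6Mp)^k=4K .
$$
The law of the graph is invariant under permutations of the blocks. Thus $(b,t)$ and $(b',t)$ are connected with probability at most $4K/(M-1)$. The right side of (6.1) is at most $4Km(m-1)/(M-1)\le4Km^2/M$. ∎

### 6.2. The group is not uniform given the other digits

**Lemma 6.2.** *Let $A,B$ be disjoint sets of blocks, with $|A|=m\ge1$ and $|B|\ge M/3$. There is a set $\mathcal S\subset\{\pm1\}^A\times\{\pm1\}^B$, determined by $\mathbf y_{[0,t]}$ and independent auxiliary randomness, such that*
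$$
\mathbb P\big((z_A,z_B)\notin\mathcal S\big)\le C/K+CK^4/m ,
$$
*while for every $\zeta_B$,*
$$
\#\{\zeta_A:(\zeta_A,\zeta_B)\in\mathcal S\}\le2^m\exp(-cmK^{-5}). \tag{6.2}
$$

*Proof.* Starting at time $t-T_0$, take $M$ consecutive windows of $7L$ steps of length $1/a$. For $a\ge2$, they end by time $t-T_0/2$. Let $I_j$ be the middle $L$ steps of window $j$, and let $\tau=L/a$ be its length.

For $s,s'\in I_j$, let $\widehat\Delta_{bb'}(s,s')$ be the estimate of $\phi_{i_b}(s)-\phi_{i_{b'}}(s')$ from Corollary 4.3. We freeze $U_b(s)$ at the start of each step, and use independent auxiliary randomness for different blocks. By Lemma 5.4 and (3.3), the variables
$$
G_b(s)=z_b\,\chi(\theta_{i_b}(s))\,\overline{U_b(s)}
$$
satisfy $|\mathbb EG_b(s)-1|\le\frac14$. For $b\in A$, define
$$
F_b(\zeta_B)=\frac1{M\tau}\operatorname{Re}\sum_{j=1}^M\sum_{b'\in B}\zeta_{b'}\int_{I_j}\!\int_{I_j}\overline{U_b(s)}\,U_{b'}(s')\,\chi(-\widehat\Delta_{bb'}(s,s'))\,dy_b(s)\,\overline{dy_{b'}(s')} .
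$$
The integrand is constant on products of steps, so this is a finite sum. The integrand has modulus one and does not involve the noises of the weak sensors.

Split each weak observation into drift and noise. The product of the two drifts contributes to $z_bF_b(z_B)$ the term
$$
P_b=\frac{\lambda^2}{M\tau}\operatorname{Re}\sum_{j,b'}\int_{I_j}\!\int_{I_j}G_b(s)\,\overline{G_{b'}(s')}\,\chi\big(\phi_{i_b}(s)-\phi_{i_{b'}}(s')-\widehat\Delta_{bb'}(s,s')\big)\,ds\,ds' .
$$
Put $\beta=\lambda^2M\tau=1/(168aK)$. The three factors in the integrand come from different modules, so they are independent. The product of the first two means has real part at least $\frac7{16}$. The third mean is real and at least $1/K$. Thus
$$
|P_b|\le\beta,\qquad \mathbb EP_b\ge\frac{\beta}{7K}.
$$

The sum $\sum_{b\in A}P_b$ is a function of independent objects: the blocks, and the seeds of the individual bus windows. Changing one block in $A$ changes the sum by at most $2\beta$. Changing one block in $B$, or one window, changes it by at most $2\beta m/M$. By the Efron–Stein inequality, its variance is at most $Cm$.

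The other three contributions to $z_bF_b(z_B)$ are centered, conditionally on everything except the weak noises. By the Itô isometry, their second moments have the following bounds:

- $C\beta$ for the term with $dw_b$ and the drift of $y_{b'}$;
- $C\beta/M$ for the term with the drift of $y_b$ and $dw_{b'}$;
- $C$ for the term with $dw_b$ and $dw_{b'}$.

The terms of the first kind are uncorrelated for different $b$, and so are those of the third kind. By the triangle inequality, the sum over $b$ of the terms of the second kind has second moment at most $C\beta m^2/M$. Consequently,
$$
\mathbb EF_b(z_B)^2\le C,\qquad \operatorname{Var}\sum_{b\in A}z_bF_b(z_B)\le Cm .
$$

Now define
$$
\mathcal S=\Big\{(\zeta_A,\zeta_B):\ \sum_{b\in A}\zeta_bF_b(\zeta_B)\ge\frac{\beta m}{14K},\quad\sum_{b\in A}F_b(\zeta_B)^2\le Km\Big\}.
$$
Since $\beta/K=1/(168aK^{2})$, the first assertion follows from the inequalities of Chebyshev and Markov. For fixed data and fixed $\zeta_B$, Hoeffding's inequality for uniform signs $\zeta_A$ gives (6.2). ∎

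### 6.3. The main result

We can now combine the two estimates.

**Theorem 6.3.** *For every $0<\gamma<1$ there are $G,c>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let the signal consist of $d$ independent standard Brownian motions on $\mathbb T$ with uniform initial law. There is a time-independent observation function $\mathbf h$, made of at most $d$ phase sensors of gain at most $G$, such that for every $t\ge d^2$ and every deterministic ordering of the variables,*
$$
\mathbb E\,\inf\big\{\|\pi_t-u\|_{L^1}:\ \text{TT-rank}(u)\le\exp(d^\gamma)\big\}\ \ge\ 1-d^{-c}.
$$
*The same bound holds for the QTT-rank on any fixed dyadic grid with any deterministic ordering of the digits, and for the rank with respect to any deterministic binary dimension tree.*

*Proof.* We use the sensors of Section 3. Note that $d^2\ge T_0$.

In each format, one of the defining partitions has at least $M/3$ of the digits $z_b$ on each side. For an ordering, this is immediate. For a tree, descend from the root into the child containing more of these digits, and stop when at most $2M/3$ remain.

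Let $B$ be the set of blocks on one side. Let $A$ consist of
$$
m=\lfloor MK^{-8}\rfloor
$$
blocks on the other side. Since $\eta=(1-\gamma)/16$, for large $d$ we have
$$
mK^{-6}\ge L^{1-15\eta}\ge\max(K,d^\gamma). \tag{6.3}
$$

Let $\bar\pi$ be the conditional law of $(z_A,z_B)$ given the observations, and let $\bar\pi_A$ be its first marginal. Let $u$ have rank $r\le\exp(d^\gamma)$. We may assume $\|u\|_{L^1}\le2$, since otherwise the error exceeds $1$. Integrate $u$ over the sets on which the digits in $A\cup B$ are fixed. This gives a matrix $\bar u$ of rank at most $r$, with
$$
\|\bar u\|_1\le2,\qquad\|\bar\pi-\bar u\|_1\le\|\pi_t-u\|_{L^1}.
$$

The random variable $\log(2^m\bar\pi_A(z_A))$ has mean $I(z_A;\mathbf y_{[0,t]})$, and its negative part has mean at most $1$. Put
$$
H=K(4Km^2/M+1)\le5mK^{-6}.
$$
By Lemma 6.1 and Markov's inequality, this variable exceeds $H$ with probability at most $1/K$. Define
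$$
\mathcal S_1=\{(\zeta_A,\zeta_B)\in\mathcal S:\ \bar\pi_A(\zeta_A)\le2^{-m}\exp(H)\}.
$$
This set does not depend on $u$. The auxiliary randomness does not affect the conditional law of the digits, so Lemma 6.2 and (6.3) give
$$
\mathbb E\,\bar\pi(\mathcal S_1)\ge1-C/K . \tag{6.4}
$$

Let $\mu$ be the probability vector given by Lemma 2.1 for $\bar u$. Let $\mathcal S_2$ be the part of $\mathcal S_1$ on which $\mu(\zeta_A)\le K\bar\pi_A(\zeta_A)$. Since $\mu$ has total mass one, $\bar\pi(\mathcal S_2)\ge\bar\pi(\mathcal S_1)-1/K$. On the other hand, Lemma 2.1, (6.2) and (6.3) yield
$$
\sum_{\mathcal S_2}|\bar u|\le2rK\exp\big(H-cmK^{-5}\big)\le2K\exp\big(6mK^{-6}-cmK^{-5}\big)\le1/K
$$
for large $d$. Therefore, simultaneously for all admissible $u$,
$$
\|\pi_t-u\|_{L^1}\ge\bar\pi(\mathcal S_2)-\sum_{\mathcal S_2}|\bar u|\ge\bar\pi(\mathcal S_1)-2/K .
$$
Taking the infimum and using (6.4) proves the theorem, with exponent $c=\eta/2$. ∎

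**Remark 6.4.** The approximant $u$ may have either sign and may depend on the whole observation record. The theorem thus applies to every rounding or rank-adaptation procedure in these formats. It also covers sums of at most $\exp(d^\gamma)$ product functions. Squaring at most squares the rank, so it covers squared tensor trains of rank at most $\exp(d^\gamma/2)$ as well.

**Remark 6.5.** The result carries over to a Brownian signal in $\mathbb R^d$ with $\mathbf x_0$ uniform on $[0,1)^d$ and the same periodic sensors. Summation over integer translates maps its filter to $\pi_t$, and increases neither TT-ranks nor $L^1$ distances.

## 7. Conclusions

In this paper, we have shown that conditioning alone can force nearly exponential tensor train ranks on a chain. The signal has independent, rapidly mixing coordinates. The sensors are local, smooth, bounded and time-independent, and the forward Kolmogorov propagator has rank one. Nevertheless, the large rank is present at every time $t\ge d^2$. A polynomial $L^1$ guarantee for TT filters over such horizons therefore needs a further assumption, such as decay of correlations under the conditional law.

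The theorem concerns the joint density in a format fixed in advance. It does not show that individual conditional moments are hard to compute. It also does not cover orderings chosen from the data, or changes of variables that mix the coordinates. Two questions remain open here. The first is whether a translation-invariant array of sensors can have the same effect. The second is whether bounded gains can force rank $\exp(cd)$.

## References

1. S. Li, Z. Wang, S. S.-T. Yau and Z. Zhang, *Solving high-dimensional nonlinear filtering problems using a tensor train decomposition method*, arXiv:1908.04010.
2. S.-T. Yau and S. S.-T. Yau, *Real time solution of the nonlinear filtering problem without memory II*, SIAM J. Control Optim. 47 (2008).
3. I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput. 33 (2011).
4. Y. Meng, Z. Wang, S. S.-T. Yau and Z. Zhang, *Regularity estimate and sparse approximation of pathwise robust Duncan–Mortensen–Zakai equation*, arXiv:2509.19093.
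5. Y. Meng, S. S.-T. Yau and Z. Zhang, *Tensor train methods for high-dimensional nonlinear filtering problems with correlated noise*, arXiv:2605.25677.
6. Y. Zhao and T. Cui, *Tensor-train methods for sequential state and parameter learning in state-space models*, arXiv:2301.09891.
7. P. B. Rohrbach, S. Dolgov, L. Grasedyck and R. Scheichl, *Rank bounds for approximating Gaussian densities in the tensor-train format*, arXiv:2001.08187.
8. P. Gelß, S. Matera, R. Schneider and A. Uschmajew, *On low-rank tensor train approximability for linear nearest neighbor systems*, arXiv:2607.06453.
9. P. Rebeschini and R. van Handel, *Can local particle filters beat the curse of dimensionality?*, Ann. Appl. Probab. 25 (2015).
10. P. Rebeschini and R. van Handel, *Phase transitions in nonlinear filtering*, arXiv:1401.6450.
11. A. Pizzi, D. Malz, A. Nunnenkamp and J. Knolle, *Bridging the gap between classical and quantum many-body information dynamics*, arXiv:2204.03016.
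12. R. Movassagh and P. W. Shor, *Supercritical entanglement in local systems: counterexample to the area law for quantum matter*, Proc. Natl. Acad. Sci. USA 113 (2016).
13. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
14. E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava, *Group synchronization on grids*, Math. Stat. Learn. 1 (2018).
15. C. Garban and T. Spencer, *Continuous symmetry breaking along the Nishimori line*, arXiv:2109.01617.
16. J. Fröhlich and T. Spencer, *The Kosterlitz–Thouless transition in two-dimensional abelian spin systems and the Coulomb gas*, Comm. Math. Phys. 81 (1981).
17. S. Bravyi and J. Haah, *Quantum self-correction in the 3D cubic code model*, Phys. Rev. Lett. 111 (2013).
18. L. Heinrich, *A method for the derivation of limit theorems for sums of m-dependent random variables*, Z. Wahrsch. Verw. Gebiete 60 (1982).
19. R. G. Edwards and A. D. Sokal, *Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm*, Phys. Rev. D 38 (1988).
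20. Y. Polyanskiy and Y. Wu, *Application of the information-percolation method to reconstruction problems on graphs*, Math. Stat. Learn. 2 (2019).
21. T. E. Duncan, *On the calculation of mutual information*, SIAM J. Appl. Math. 19 (1970).
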